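\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Lifted Explanations or Stretched-Exponential Ground Graphs:\\
A Dichotomy for Probabilistic Datalog with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the ground explanation graphs of a probabilistic logic program can be replaced by a single lifted graph that does not depend on the population size $n$. We consider function-free, range-restricted programs with recursion and with stratified or well-founded negation. Random variables have finitely many outcomes and are indexed by tuples of instances, and instances are compared only by $=$ and $\neq$. For every such program and ground query, at least one of the following holds. Either the query has a finite lifted explanation graph, and its probability has a closed form that can be evaluated with $O(\log n)$ arithmetic operations. Or, for infinitely many $n$, every ordered decision diagram, SDD and structured d-DNNF for the query has size $2^{\Omega(n^{\varepsilon})}$, whatever the variable order or vtree. The constant $\varepsilon>0$ depends only on the largest arity of a random variable. The result needs no complexity assumption. It shows that the lifted graph exists, and does not give an algorithm for finding it.
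\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
ProbLog~\cite{problog}, PITA~\cite{pita} and Px~\cite{NR} compute the probability of a query by compiling its explanations into a decision diagram over the ground random variables. Sentential decision diagrams (SDDs)~\cite{sdd} can play the same role. When the random variables are indexed by a population of size $n$, this \emph{ground explanation graph} grows with $n$, although it keeps repeating the same patterns. Nampally and Ramakrishnan~\cite{NR} observed that for some programs the repetition can be factored out. What remains is a \emph{lifted explanation graph}, whose size is independent of $n$. They obtain the answer probability from such a graph when it has a property called frontier subsumption.

\paragraph{Driving Problem.}
How far does this observation reach? Some programs have no small ground graphs at all. A more troubling possibility is a program that has small ground graphs but no lifted description. A ground compiler may break the symmetry among instances, and it may choose a new variable order for each $n$. A lifted graph can do neither. \emph{This paper shows that, for Datalog with negation, these freedoms add nothing: if the ground graphs stay below a stretched-exponential size, then the query has a finite lifted graph.}

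\paragraph{Illustration.}
Consider the following two queries.
\begin{verbatim}
twoheads :- msw(toss,X,h), msw(toss,Y,h), X \= Y.
twostep  :- msw(edge,(X,Y),yes), msw(edge,(Y,Z),yes).
\end{verbatim}
The first is the opening example of~\cite{NR}. Its ground graph has linear size, and its indicator function is
\begin{equation}\label{eq:coins}
1-\prod_x[\mathtt{toss}(x)=\mathtt t]-\sum_x[\mathtt{toss}(x)=\mathtt h]\prod_{y\neq x}[\mathtt{toss}(y)=\mathtt t].
\end{equation}
The factors of each product are independent. If heads has probability $\pi$, we can therefore read off the answer $1-(1-\pi)^n-n\pi(1-\pi)^{n-1}$. The lifted graphs of this paper are expressions of this kind.

The second query behaves differently. Take a world consisting of $k$ disjoint paths of length two. We may break any path by giving one of its edges a fresh copy of the middle instance. As a function of which paths are left intact, the query is an OR of $k$ bits, a polynomial of degree $k$. We prove that unbounded degree of this kind is the only obstacle to lifting.

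\paragraph{State of the Art, and Our Solution.}
The queries with small ground graphs are known within certain syntactic fragments. A union of conjunctive queries has polynomial-size ordered binary decision diagrams exactly when it is inversion-free~\cite{JS11}, and inversions also force large SDDs and structured d-DNNFs~\cite{BL,BS}. These proofs find a hard pattern in the text of the query. With recursion and negation that method is unavailable, since one cannot even decide whether a query is always false.

We work with the ground graphs themselves. We first turn an arbitrary variable order or vtree into one of finitely many lexicographic orders. We then show that the dependence between different parts of such an order passes through boundedly many instances. Summing over those instances leaves independent parts, and the construction recurses into them.

\paragraph{Contributions.}
\begin{enumerate}
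\item We prove a dichotomy for function-free, range-restricted programs with recursion, negation and (dis)equality (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It is stated in terms of \emph{width}, a rank measure that bounds the size of ground graphs from below. The width is either polynomial or infinitely often above $2^{n^\varepsilon}$. It is polynomial exactly when the query has a finite ordered lifted graph.
\item We show that for \emph{every} function invariant under permutations of the population, one of finitely many lexicographic orders has optimal width, up to an exponent polylogarithmic in $n$ (Theorem~\ref{thm:order}). No program needs to define the function.
\end{enumerate}
Section~\ref{sec:programs} describes programs and ground graphs, and Section~\ref{sec:lifted} introduces lifted graphs. Section~\ref{sec:main} presents the dichotomy. Section~\ref{sec:related} discusses related work and the limits of the result. The longer proofs are in the appendix.

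\section{Programs and Ground Explanations}\label{sec:programs}

\subsection{Syntax and Semantics}

Fix finitely many \emph{switches}, each of arity at most $d$, where $d\ge1$. A switch $s$ has a finite set $D_s$ of outcomes, one of which is its \emph{default}. For a ProbLog fact the default is ``false''. \emph{Instances} are natural numbers. A \emph{random variable} is a switch applied to a tuple of distinct instances. Repeated instances and program constants are handled by splitting a switch into several switches of lower arity. For a finite population $N$, we write $\Var(N)$ for the random variables with all instances in $N$. They are mutually independent. We write $[n]$ for $\{1,\dots,n\}$, and take logarithms to base $2$.

A \emph{fact} assigns a non-default outcome to a random variable. A \emph{world} $H$ is a finite set of $|H|$ facts, at most one for each variable. All other variables take their defaults. A \emph{query} is a function $f$ from worlds to $\{0,1\}$. Its value thus does not depend on instances that occur in no fact.

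\begin{Def}[Datalog Query]\label{def:program}
Consider a function-free program whose clause bodies contain user-defined atoms, negated user-defined atoms, \texttt{msw} atoms with constant outcomes, and the constraints $=$ and $\neq$. It is \emph{range-restricted} if every variable of a clause occurs in a positive user-defined body atom or in an \texttt{msw} atom with a non-default outcome. Such a program and a ground atom define a \emph{Datalog query}. The query is $1$ on the worlds in whose well-founded model the atom is true.
\end{Def}

Stratified negation is a special case. User-defined predicates may have any arity. The coin and dice programs of~\cite{NR} define Datalog queries, since the constraint $X<Y$ in them can be replaced by $X\neq Y$.

We need only one semantic property of these queries. Let $Y$ and $U$ be finite sets of instances. A function on worlds is \emph{$Y$-invariant} if it is unchanged by permutations of the instances that fix $Y$ pointwise. A \emph{petal over $U$} is a world in which every fact contains an instance outside $U$. \emph{Fresh copies} of a petal are obtained by renaming its instances outside $U$ to pairwise disjoint sets of new instances.

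\begin{Def}[Saturation]
A $Y$-invariant function $g$ is \emph{$q$-saturating over $Y$}, for $q\geq 1$, if the following holds. For every finite $U\supseteq Y$, every world $H$ with instances in $U$, and fresh copies $P_1,P_2,\dots$ of any petal over $U$, the value $g(H\cup P_1\cup\dots\cup P_j)$ is the same for all $j\ge q$. A query is \emph{saturating} if it is $q$-saturating over $\emptyset$ for some $q$.
\end{Def}

\begin{Lem}[Saturation of Programs]\label{lem:sat}
Every Datalog query is saturating.
\end{Lem}
\begin{proof}
By range restriction, the program can be evaluated over its constants and the instances that occur in facts. Truth in the well-founded model is definable in fixpoint logic~\cite{VG}. Hence, for some $q$, it has the same value on two structures whenever Duplicator wins the $q$-pebble game on them~\cite{KV}. Compare worlds with $j\ge q$ and $j'\ge q$ copies of a petal. Duplicator repeats moves made outside the petals. She maintains a bijection between the copies that carry pebbles, and answers a move inside a copy by the corresponding instance of its partner. An unused copy is available whenever she needs one. No fact involves the new instances of two copies, so this strategy wins.
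\end{proof}

\subsection{Ground Explanation Graphs and Their Width}

Let $g$ be a real function of the outcomes of $\Var(N)$, and let $S\subseteq\Var(N)$. Form the matrix of values of $g$ whose rows are the assignments to $S$ and whose columns are the assignments to the other variables. We call its rank the \emph{rank across $S$}, and put $\rho_g(S)=\log\max(1,\text{rank across }S)$. Sets of random variables are implicitly intersected with $\Var(N)$.

\begin{Def}[Width]
A \emph{vtree} is a binary tree whose leaves are the variables in $\Var([n])$. We identify each node with the set of leaves below it. The \emph{width} $w_n(g)$ is the minimum, over all vtrees, of the maximum of $2^{\rho_g(S)}$ over the nodes $S$.
\end{Def}

By a \emph{ground explanation graph} for $f$ on $[n]$ we mean either of two things: a multi-valued decision diagram under any variable order or, for switches with two outcomes, a structured d-DNNF under any vtree. The latter include SDDs. A graph of size $M$ gives $w_n(f)=O(M)$. Indeed, a decision diagram has at most $M$ subfunctions after each prefix of its order. A structured d-DNNF partitions the models of $f$ into at most $M$ rectangles across each node of its vtree~\cite{PD,BCMS}; see also~\cite[Theorem~1]{BS}.

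The next inequality is due to Cadney, Huber, Linden and Winter~\cite[Theorem~1]{CHLW}. We include a short proof.

\begin{Lem}[Rank Inequality]\label{lem:rank}
Complementing $S$ does not change $\rho_g(S)$. Both $\rho_g(S\cap T)$ and $\rho_g(S\cup T)$ are at most $\rho_g(S)+\rho_g(T)$.
\end{Lem}
\begin{proof}
Complementing transposes the matrix. Let $a,b,c,e$ be assignments to $S\cap T$, $S\setminus T$, $T\setminus S$ and the remaining variables. Column bases of the matrices for $S$ and $T$ give
\[
g(a,b,c,e)=\sum_i\lambda_i(c,e)\,g(a,b,c_i,e_i),\qquad
g(a,b,c,e)=\sum_j\mu_j(b,e)\,g(a,b_j,c,e'_j).
\]
Substitute the second identity into the first. Every column $g(\cdot,b,c,e)$ then lies in the span of the columns $g(\cdot,b_j,c_i,e'_j)$. This bounds the intersection, and the union follows by complementation.
\end{proof}

\section{Lifted Explanations}\label{sec:lifted}

\subsection{Orders on Random Variables}

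\begin{Def}[Scheme]
A \emph{scheme} partitions the argument positions of each switch into a sequence of nonempty \emph{levels}. The \emph{address} of a random variable is the sequence $(K_1,\dots,K_\ell)$ of the sets of instances at its successive levels. For a sequence $b$ of sets, the \emph{block} $V_b$ consists of the variables whose address begins with $b$. For a set $A$ of instances, $V_b(A)$ consists of the variables in $V_b$ that have a level after $b$, and for which this next level meets $A$.
\end{Def}

A binary switch has three options: it can be grouped by rows, by columns, or by unordered pairs. In general there are finitely many schemes. Compare sets $K$ by the number $\sum_{a\in K}2^a$. The \emph{lexicographic order} of a scheme sorts variables by address, with prefixes first and ties broken arbitrarily. Every block is an interval of this order, and any two blocks are disjoint or nested.

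\begin{Thm}[Lexicographic Orders Suffice]\label{thm:order}
Let $n\geq 2$, and let $g$ be a real function of the outcomes of $\Var([n])$ that is invariant under permutations of $[n]$. There is a scheme such that
\[
\rho_g(S)=O\big((\log n)^{3d}\,(1+\log w_n(g))\big)
\]
for every set $S=V_b(A)$ and every initial segment $S$ of the lexicographic order. The hidden constant depends only on the switches.
\end{Thm}

By symmetry, every permuted copy of a vtree node has small rank. The proof builds the required sets as short Boolean combinations of such copies.

\subsection{Lifted Explanation Graphs}

The graphs of~\cite{NR} place existential quantifiers in front of a decision diagram. We allow quantifiers to be nested and interpret them arithmetically, as in safe plans~\cite{DS} and first-order d-DNNFs~\cite{VdB}.

\begin{Def}[Lifted Explanation Graph]\label{def:lifted}
A \emph{lifted explanation graph} is a finite rooted DAG. Each node has a \emph{scope}, a list of logical variables that stand for distinct instances. The root has empty scope. A node is one of the following:
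\begin{itemize}
\item a rational constant, or a test $[s(\bar x)=\alpha]$ with $\bar x$ taken from its scope;
\item the sum or the product of its children;
\item a node $\sum_{z_1<\dots<z_r}$ or $\prod_{z_1<\dots<z_r}$ with one child, where the $z_i$ range over the instances of the population outside the scope of this node.
\end{itemize}
Each edge fills the scope of the child with distinct variables taken from the scope of the parent and its bound variables. Grounding over a population gives an arithmetic circuit. We require that in every grounding the factors of each product test disjoint sets of random variables.

The graph \emph{computes} $f$ if, for every population $N$, its grounding equals $f$ on all worlds over $\Var(N)$. It is \emph{ordered} if there is a scheme such that the factors of every grounded $\prod$ node test variables in pairwise disjoint blocks.
\end{Def}

Expression~\eqref{eq:coins} is an ordered lifted graph.

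\begin{Thm}[Efficiency of Lifted Inference]\label{thm:infer}
Let $f$ be computed by a fixed lifted graph.
\begin{enumerate}
\item[(a)] If the variables of each switch are identically distributed, then $\Pr[f=1]$ on $[n]$ has a closed form that can be evaluated with $O(\log n)$ arithmetic operations.
\item[(b)] If each variable has its own rational distribution, then $\Pr[f=1]$ can be computed in polynomial time.
\end{enumerate}
\end{Thm}
\begin{proof}
Factors are independent, so expectation commutes with every node. For (b), evaluate the grounding with each test replaced by its probability. The grounding has polynomial size and constant depth, so all numbers have polynomial length. For (a), induction shows that the expectation of a node does not depend on the instances in its scope. Take a quantified node with a scope of size $j$, whose child has expectation $p$. Its expectation is $\binom{n-j}{r}p$ for a sum and $p^{\binom{n-j}{r}}$ for a product. Powers are computed by repeated squaring.
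\end{proof}

\subsection{Operations on Worlds}

Fix a scheme and a finite set $Y$ of instances. A random variable is \emph{$Y$-ground} if all its instances lie in $Y$. For any other variable, let $K_i$ be the first level of its address that is not contained in $Y$. Its \emph{key} is $K_i\setminus Y$, and its \emph{stem} is $(K_1,\dots,K_{i-1},K_i\cap Y)$. The variables with a given stem and key form a block, which we call a \emph{$Y$-block}.

For a set $T$ of stems and a set $A$ of instances outside $Y$, the \emph{cut} $X(Y,T,A)$ consists of the variables whose stem is in $T$ and whose key meets $A$. If $T$ contains all stems, the cut is \emph{coarse} and is written $X(Y,A)$.

There are $O((|Y|+1)^d)$ stems. The part of a cut that has stem $(b,K_0)$ is
\[
\Big(V_b(A)\cap\bigcap_{a\in K_0}V_b(\{a\})\Big)\setminus V_b(Y\setminus K_0).
\]
By Lemma~\ref{lem:rank}, the scheme of Theorem~\ref{thm:order} therefore satisfies
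\begin{equation}\label{eq:cuts}
\rho_g(X(Y,T,A))=O\big((|Y|+1)^d(\log n)^{3d}(1+\log w_n(g))\big).
\end{equation}

The \emph{degree} of a function on the subsets of a finite set is the degree of its multilinear polynomial in the membership bits. Below, $I$ and $Z$ are sets of instances outside $Y$. Instances that do not occur in $H$ have no effect.

\begin{Def}[Splitting]
Let $H$ be a world and $X=X(Y,T,A)$ a cut. The world $H_{X,I}$ is obtained by replacing each $a\in I$ by one fresh copy $a'$ in all facts of $H$ that lie in $X$. The degree of $I\mapsto g(H_{X,I})$ is the \emph{degree of $H$ along $X$}. Its supremum over all $H$, $T$ and $A$ is the \emph{splitting degree of $g$ over $Y$}.
\end{Def}

\begin{Def}[Separation]
The world $H^Z$ is obtained from $H$ by giving each instance outside $Y\cup Z$ a separate fresh copy in each $Y$-block in which it occurs. \emph{Coarse separation} is defined in the same way, except that all $Y$-blocks with the same key are treated as one block.
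\end{Def}

In $H^Z$, different $Y$-blocks share only instances in $Y\cup Z$. The next lemma passes from rank to splitting, and from splitting in two parts to separating all blocks at once.

\begin{Lem}[Splitting Lemma]\label{lem:split}
Let $g$ be a $Y$-invariant real function on worlds, and let $H$ have $m$ facts.
\begin{enumerate}
\item[(a)] If $N\supseteq Y$ and $|N|\geq|Y|+3dm$, then the degree of $H$ along $X(Y,T,A)$ is at most $\max_{A'}\rho_g(X(Y,T,A'))$, with ranks taken over $N$.
\item[(b)] If every world with $m$ facts has degree at most $k$ along every cut $X(Y,T,A)$, then $Z\mapsto g(H^Z)$ has degree at most $2^{d+1}k$. For coarse separation, it suffices to assume this for coarse cuts.
\end{enumerate}
\end{Lem}

\section{From Ground Explanations to Lifted Explanations}\label{sec:main}

Put $E=(d+1)^{d+1}$ and $\varepsilon=1/(4E)$.

\begin{Thm}[Dichotomy]\label{thm:main}
For a saturating query $f$, the following are equivalent.
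\begin{enumerate}
\item $w_n(f)\le 2^{n^\varepsilon}$ for all sufficiently large $n$.
\item For some scheme, the splitting degree of $f$ is finite over every finite set $Y$.
\item An ordered lifted explanation graph computes $f$.
\item $w_n(f)=n^{O(1)}$.
\end{enumerate}
\end{Thm}

The two main steps are the following lemmas.

\begin{Lem}[Bounded Splitting]\label{lem:bounded}
For a saturating query, condition 1 implies condition 2.
\end{Lem}

A world of large degree need not contradict condition 1 directly, because it may be enormous compared with its degree. The proof applies the width bound at the scale of that world in order to shrink it. A smallest world of degree at least $k$ then has size polynomial in $k$, which is too small to be compatible with the width bound.

\begin{Lem}[Lifting]\label{lem:lift}
For a saturating query, condition 2 implies condition 3.
\end{Lem}

Here bounded degree expresses $f(H)$ as a signed sum of values $f(H^I)$ with $I$ of bounded size. Each such value depends only on how many blocks there are of each of finitely many types, counted up to $q$. The types are themselves recognized by lifted graphs, by induction on the levels.

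\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition 4 clearly implies condition 1. It remains to derive 4 from 3. Let $S$ be an initial segment of the lexicographic order of the scheme. We bound the rank across $S$ by induction over the grounded graph. Constants and tests have rank at most $1$. Ranks are subadditive under sums and submultiplicative under products, and a $\sum$ node has at most $n^r$ terms. Among pairwise disjoint blocks, at most one meets both $S$ and its complement. So all but one factor of a $\prod$ node depend on only one side, and these factors do not increase the rank. The graph is finite, so the rank is $n^{O(1)}$. Every node of the linear vtree for this order is an initial segment or a single variable.
\end{proof}

Combining this with Lemma~\ref{lem:sat} and Theorem~\ref{thm:infer} gives the result for programs.

\begin{Cor}[Lifted or Large]\label{cor:main}
Every Datalog query (Definition~\ref{def:program}) has at least one of the following properties.
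\begin{enumerate}
\item It has a finite ordered lifted graph. Its probability then has a closed form, evaluated with $O(\log n)$ arithmetic operations, when the variables of each switch are identically distributed. It is computable in polynomial time for arbitrary rational distributions.
\item For infinitely many $n$, all its ground explanation graphs on $[n]$ have size $2^{\Omega(n^\varepsilon)}$.
\end{enumerate}
\end{Cor}

\paragraph{Examples.}
The dice query of~\cite{NR} asks for two ones or two twos, and it fails frontier subsumption. Its switch is unary, so no instance occurs in two facts, and its splitting degree is $0$. Its lifted graph sums over the dice that show a one or a two when the query fails. For fair dice the answer is
\[
1-(\tfrac23)^n-\tfrac n3(\tfrac23)^{n-1}-\tfrac{n(n-1)}{36}(\tfrac23)^{n-2}.
\]
For \texttt{twostep}, the two edges of a path have different keys under each of the three schemes, and a cut can separate them in all $k$ paths at once. The splitting degree over $\emptyset$ is therefore infinite, and the second alternative holds.

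\section{Related Work and Discussion}\label{sec:related}

The closest earlier results concern unions of conjunctive queries. Jha and Suciu characterized those with small ordered decision diagrams~\cite{JS11}, and went on to study queries with disequalities~\cite{JS12}. Beame and Liew~\cite{BL} proved lower bounds for SDDs, and Bova and Szeider~\cite{BS} for structured d-DNNFs. For self-join-free conjunctive queries, a recent lower bound covers all d-DNNFs~\cite{new}. Meng et al.~\cite{Meng} study the compilation of groundings of two-variable sentences. Theorem~\ref{thm:main} differs from these results in allowing recursion, negation and any number of logical variables together, and in deriving a lifted representation from the ground size alone. Within the fragments of~\cite{JS11,BL,BS}, the earlier bounds are stronger and the criteria are syntactic.

Computational dichotomies are known for unions of conjunctive queries~\cite{DS} and for homomorphism-closed queries on binary signatures~\cite{AC}. Beame, Li, Roy and Suciu~\cite{BLRS} showed that lifted inference can be exponentially faster than ground methods. Our result addresses the opposite direction for ordered and structured ground graphs. Work on symmetric circuits~\cite{AD} also extracts small sets of distinguished elements from small circuits. It assumes that the circuit is symmetric, whereas we assume this only of the function.

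Several of our tools are borrowed. Besides Lemma~\ref{lem:rank}, we use probabilistic amplification of formulas, which goes back to Valiant~\cite{Val}. Lemma~\ref{lem:split}(a) is a degree-to-rank argument in the style of Sherstov's pattern matrices~\cite{She}. Comparing partial worlds through a matrix of finite rank is familiar from connection matrices~\cite{GKM}.

The theorem has limits. It does not cover programs that use the order on instances in an essential way, as the language of~\cite{NR} permits. Nor does it cover queries that depend on instances occurring in no fact, or unstructured graphs such as free decision diagrams. In the liftable case we bound the width, and make no claim that unweighted decision diagrams are small. We have not optimized $\varepsilon$.

Finally, no algorithm can decide which side of Theorem~\ref{thm:main} a Datalog query lies on. Conjoin \texttt{twostep} with a first-order sentence over other switches, evaluated on the instances in their facts. Condition 2 holds exactly when that sentence has no finite model, and this is undecidable by Trakhtenbrot's theorem. Finding large classes of programs for which the lifted graph can be constructed efficiently is a natural next step.

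\appendix
\section{Proofs}

\subsection*{Theorem~\ref{thm:order} (Lexicographic Orders Suffice)}

We may assume that $n$ is large. Write $\rho=\rho_g$, $c=1+\log w_n(g)$ and $\Lambda=(\log n)^3$. Fix an optimal vtree. Permuting the instances does not change $\rho$.

\paragraph{Amplification.}
\emph{Let $0<\delta\le1$. Suppose a random set $\mathbf R$ always satisfies $\rho(\mathbf R)\le r$. Suppose it contains each variable of a set $X$ with probability at least $\delta$, and each other variable with probability at most $\delta/18$. Then $\rho(X)=O(r\Lambda/\delta)$.}

The union of $\lceil2/\delta\rceil\le3/\delta$ independent copies of $\mathbf R$ disagrees with $X$ on any given variable with probability at most $1/6$. Taking the majority of three independent copies reduces an error probability $e$ to at most $3e^2$. By Lemma~\ref{lem:rank}, it multiplies the bound on $\rho$ by at most $6$. After $j$ rounds, $3e\le2^{-2^j}$. For $j=\lceil\log\log|\Var([n])|\rceil$, a union bound shows that some outcome equals $X$. Since $6^j=O(\Lambda)$, the claim follows.

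\paragraph{The induction.}
We define the levels one at a time. Suppose the first $i$ levels are defined, and $\rho(V_b)=O(c\Lambda^i)$ for all $b$ of length $i$. This holds for $i=0$. Up to a permutation, $b$ is determined by the sizes of its sets, so it suffices to treat one $b$ for each sequence of sizes.

Let $\Omega$ be the set of instances outside $b$. Let $\Gamma$ be the group of permutations that map each set of $b$ to itself. Call a switch \emph{live} if it has variables in $V_b$ and has positions not yet assigned to a level. Assume that some switch is live, as otherwise there is nothing to do.

For each live $s$, fill its assigned positions in one way consistent with $b$, and let $O_s$ be the set of all completions. Descend the vtree, always entering the child with more members of $O_s$. This finds a node $S_s$ containing between one third and two thirds of $O_s$. Choose a live $s$ and $\sigma\in\Gamma$ uniformly, and put $\mathbf S=V_b\cap\sigma S_s$. Then $\rho(\mathbf S)=O(c\Lambda^i)$ always. The function
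\[
\Delta(u,v)=\Pr[\,\mathbf S\text{ contains exactly one of }u,v\,]
\]
is $\Gamma$-invariant and satisfies the triangle inequality.

\paragraph{Choosing the next level.}
Let $p$ be an unassigned position of a live switch $s$. Its \emph{influence} is $\Delta(v,v')$, where $v\in V_b$ is a variable of $s$, and $v'$ replaces the instance at $p$ by an instance of $\Omega$ not in $v$. All such pairs lie in one $\Gamma$-orbit, so this is well defined.

Suppose $u,v\in O_s$ share no instance of $\Omega$. With probability bounded below by a positive constant, we choose the switch $s$ and $\sigma$ fixes the instances of $b$ pointwise. In that case $(\sigma^{-1}u,\sigma^{-1}v)$ is uniform among such pairs, and $S_s$ separates it with probability at least $4/9-o(1)$. So $\Delta(u,v)\geq\gamma$ for a constant $\gamma>0$. Changing $u$ into $v$ one position at a time shows that $s$ has a position of influence at least $\gamma/d$.

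Put $\eta=1/(144d)$. There are boundedly many influences, so for some bounded $j\geq 0$ none lies strictly between $\eta\delta$ and $\delta$, where $\delta=\eta^j\gamma/d$. Let level $i+1$ of each live switch consist of its positions of influence at least $\delta$. This level is nonempty.

\paragraph{Bounding $\rho(V_b(A))$.}
Only $A\cap\Omega$ matters, so let $A\subseteq\Omega$. First suppose $|A|\ge2d$. Let $\pi$ be a uniform permutation of $A$, independent of $\mathbf S$, and let $\mathbf R$ be the symmetric difference of $\mathbf S$ and $\pi^{-1}\mathbf S$. Then $\mathbf R\subseteq V_b$ and $\rho(\mathbf R)=O(c\Lambda^i)$. Given $\pi$, a variable $v\in V_b$ lies in $\mathbf R$ with probability $\Delta(v,\pi v)$.

If $v\notin V_b(A)$, then $v$ and $\pi v$ differ only at positions of influence at most $\eta\delta$. Passing through a tuple with new instances at those positions gives $\Delta(v,\pi v)\le2d\eta\delta=\delta/72$.

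If $v\in V_b(A)$, take $a\in A$ at level $i+1$ of $v$. With probability at least $1-d/|A|\ge1/2$, the instance $a$ does not occur in $\pi v$. In that case, exchange $a$ with an instance of $\Omega$ that occurs in neither $v$ nor $\pi v$. This fixes $\pi v$ and sends $v$ to some $v'$. Hence
\[
\delta\le\Delta(v,v')\le\Delta(v,\pi v)+\Delta(\pi v,v')=2\Delta(v,\pi v).
\]
So $\Pr[v\in\mathbf R]\ge\delta/4$, and amplification gives $\rho(V_b(A))=O(c\Lambda^{i+1})$.

If $|A|<2d$, take disjoint sets $A_0,\dots,A_d\subseteq\Omega\setminus A$ of size $2d$. A level cannot meet all of them, so $V_b(A)=\bigcap_jV_b(A\cup A_j)$, and the same bound follows. Finally, $V_{bK}=\bigcap_{a\in K}V_b(\{a\})\setminus V_b(\Omega\setminus K)$. This completes the induction, which ends after at most $d$ levels.

\paragraph{Initial segments.}
An initial segment is the union of $O(1)$ single variables and at most $d$ sets of the form $\bigcup_{K\text{ before }K'}V_{bK}$. A set $K$ comes before $K'$ exactly when, for some $a\in K'$, it omits $a$ and agrees with $K'$ above $a$. So each of these unions is a Boolean combination of $O(1)$ sets $V_b(A)$, and Lemma~\ref{lem:rank} applies. \qed

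\subsection*{Lemma~\ref{lem:split} (Splitting Lemma)}

Let $Q$ be the set of instances of $H$ outside $Y$.

\paragraph{Part (a).}
Give each $a\in Q$ three copies $a^0,a^1,a^2$ in $N\setminus Y$, and let $A'$ consist of the copies of members of $A$. For $x,y\in\{0,1,2\}^Q$, rename $a$ to $a^{x_a}$ in the facts inside the cut, and to $a^{y_a}$ in the other facts. Let $M[x,y]$ be the value of $g$ on the result. The rows and columns of $M$ come from the matrix across $X(Y,T,A')$.

By invariance, $M[x,y]=g(H_{X,I})$ with $I=\{a:x_a\ne y_a\}$. Expand this as a polynomial in the bits $[x_a=y_a]$, which does not change the degree. We get
\[
M=\sum_{J\subseteq Q}\alpha_J\bigotimes_{a\in Q}M_{J,a},
\]
where $M_{J,a}$ is the $3\times3$ identity matrix if $a\in J$, and the all-ones matrix otherwise. Take a largest $J$ with $\alpha_J\ne0$. Consider tensor products of vectors with coordinate sum zero at each $a\in J$ and the all-ones vector at each $a\notin J$. Every other term of $M$ annihilates them, and the term for $J$ multiplies them by a nonzero scalar. They span a space of dimension $2^{|J|}$, so $M$ has rank at least $2^{|J|}$.

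\paragraph{Part (b).}
Let $\beta$ range over the $Y$-blocks that contain facts of $H$. Take a group $G=\mathbb F_2^\ell$ with at least as many elements as there are such blocks. Give each $a\in Q$ copies $a^i$ for $i\in G$. For an array $u=(u_{a,\beta})$ over $G$, let $H[u]$ be obtained by renaming $a$ to $a^{u_{a,\beta}}$ in block $\beta$. This world has $m$ facts. Put $\Phi(u)=g(H[u])$.

Fix $u$ and a cut $X=X(Y,T,A)$. For $x\in G^Q$, let $u+x_X$ be obtained by adding $x_a$ to $u_{a,\beta}$ for all $\beta\subseteq X$. We claim that $x\mapsto\Phi(u+x_X)$ is a sum of functions that each depend on at most $k$ of the $x_a$.

Let $H_1$ and $H_2$ be the parts of $H[u]$ that come from blocks inside and outside $X$. Rename the instances of $H_1$ outside $Y$ apart from those of $H_2$. Up to renaming, $H[u+x_X]$ arises by identifying $a^i$ in $H_1$ with $a^{i+x_a}$ in $H_2$, whenever both occur. Call this matching $\mu(x)$. For a matching $\nu$ contained in some $\mu(x)$, let $\psi(\nu)$ be the value of $g$ when only the pairs of $\nu$ are identified. Put
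\[
\hat\psi(\nu)=\sum_{\nu'\subseteq\nu}(-1)^{|\nu\setminus\nu'|}\psi(\nu').
\]
The worlds for $\nu\subseteq\mu(x)$ are splittings of $H[u+x_X]$ along the cut given by $T$ and the copies of $A$. So $\hat\psi(\nu)=0$ when $|\nu|>k$. Therefore
\[
\Phi(u+x_X)=\sum_{|\nu|\le k}\hat\psi(\nu)\,[\nu\subseteq\mu(x)],
\]
which proves the claim.

Now take the Fourier expansion $\Phi(u)=\sum_\xi\hat\Phi(\xi)(-1)^{\xi\cdot u}$, and put $\xi_a(X)=\sum_{\beta\subseteq X}\xi_{a,\beta}$. The Fourier coefficient of $x\mapsto\Phi(u+x_X)$ at $\zeta\in G^Q$ is the sum of $\hat\Phi(\xi)(-1)^{\xi\cdot u}$ over those $\xi$ with $\xi_a(X)=\zeta_a$ for all $a$. If $\zeta$ has more than $k$ nonzero entries, this sum vanishes for every $u$. Characters are linearly independent. So whenever $\hat\Phi(\xi)\ne0$, every cut has $\xi_a(X)\ne0$ for at most $k$ instances $a$.

Fix such a $\xi$. Choose $T$ and $A$ uniformly at random, with membership bits $t_\sigma$ for stems $\sigma$ and $z_e$ for instances $e$. Over $\mathbb F_2$,
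\[
\xi_a(X)=\sum_\beta\xi_{a,\beta}\;t_{\mathrm{stem}(\beta)}\Big(1+\prod_{e\in\mathrm{key}(\beta)}(1+z_e)\Big).
\]
Different blocks contribute different leading monomials. So if some $\xi_{a,\beta}$ is nonzero, then a coordinate of $\xi_a(X)$ is a nonzero multilinear polynomial of degree at most $d+1$. Such a polynomial is nonzero with probability at least $2^{-(d+1)}$. Taking expectations, at most $2^{d+1}k$ instances $a$ have a nonzero $\xi_{a,\beta}$.

Finally, set $u_{a,\beta}=0$ for $a\in Z$. For $a\notin Z$, let $\beta\mapsto u_{a,\beta}$ be a fixed injection. Then $H[u]$ is $H^Z$ up to renaming, and each character in the expansion depends on at most $2^{d+1}k$ membership bits of $Z$.

For the coarse version, let $\beta$ range over keys, let $T$ contain all stems, and omit the bits $t_\sigma$. \qed

\subsection*{Lemma~\ref{lem:bounded} (Bounded Splitting)}

Let $f$ be $q$-saturating. By condition 1 and~\eqref{eq:cuts}, each large $n$ has a scheme $\kappa_n$ such that
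\begin{equation}\label{eq:good}
\rho_f(X(Y',T,A))\le(|Y'|+1)^dn^{2\varepsilon}
\end{equation}
for all $Y'$, $T$ and $A$. By invariance this holds over any population of size $n$ that contains $Y'$. Choose a scheme $\kappa$ that equals $\kappa_n$ for infinitely many $n$. Suppose for a contradiction that, under $\kappa$, the splitting degree over some $Y$ is infinite. Hidden constants below may depend on $f$ and $Y$.

\paragraph{Witnesses.}
A \emph{$k$-witness} consists of a world $H$, a $\kappa$-cut $X=X(Y,T,A)$ and a set $Z$ of $k$ instances outside $Y$ such that
\[
\sum_{I\subseteq Z}(-1)^{|I|}f(H_{X,I})\ne0.
\]
Such an $H$ has degree at least $k$ along $X$. Witnesses exist for every $k$. Indeed, a polynomial of degree at least $k$ has a nonzero difference in some $k$ variables $Z$, at some setting $I_0$ of the other variables. We replace $H$ by $H_{X,I_0}$ and add to $A$ the new copies of its members.

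Let $m$ be the least number of facts in a $k$-witness. Every member of $Z$ must occur in $H$, so $m\ge k/d$. We shall prove that, for large $k$,
\begin{equation}\label{eq:small}
m=O(k^E).
\end{equation}
This suffices. Take a large $n$ with $\kappa_n=\kappa$, and let $k=\lfloor\gamma n^{1/E}\rfloor$, with a constant $\gamma>0$ small enough that $|Y|+3dm\le n$. Lemma~\ref{lem:split}(a) and~\eqref{eq:good} give $k=O(n^{1/(2E)})$, which is a contradiction.

\paragraph{An auxiliary function.}
Fix a $k$-witness $(H,X,Z)$ with $m$ facts. Put $W_0=H_{X,Z}$, let $Z'$ be the set of copies of $Z$, and let $Y_0=Y\cup Z\cup Z'$. For $I\subseteq Z$, let $\mu_I$ rename $z'$ to $z$ for every $z\in Z\setminus I$. Define
\[
g(W)=\sum_{I\subseteq Z}(-1)^{|I|}f(\mu_IW).
\]
To make this meaningful for every world $W$, drop any fact whose instances cease to be distinct. If several facts land on the same variable, keep the largest outcome in some fixed order. We have $g(W_0)\neq0$.

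The maps $\mu_I$ touch only instances in $Y_0$, so $g$ is $q$-saturating over $Y_0$. For any scheme and any $Y'\supseteq Y_0$, they preserve keys over $Y'$, and so act separately on the two sides of a coarse cut. Each of the $2^k$ terms of $g$ thus has rank at most that of $f$ across such a cut. Hence
\begin{equation}\label{eq:g}
\rho_g(X(Y',A))\le k+\rho_f(X(Y',A)).
\end{equation}

Say that $W$ \emph{lies over} $W_0$ if some map $h$ on instances fixes $Y_0$ pointwise, sends all other instances outside $Y_0$, and sends each fact of $W$ to a fact of $W_0$. We claim that
\begin{equation}\label{eq:over}
\text{if $W$ lies over $W_0$ and $g(W)\ne0$, then $|W|\ge m$.}
\end{equation}
The map $\mu_\emptyset$ sends $W_0$ bijectively onto $H$. It follows that no $\mu_I$ drops or merges facts of $W$, since $h$ would carry such an event to $W_0$. Let $H'=\mu_\emptyset W$, and let $X'=X(Y,T,h^{-1}A)$ under $\kappa$. A fact of $H'$ lies in $X'$ exactly when its image under $h$ lies in $X$. In that case the corresponding fact of $W$ contains no member of $Z$, and otherwise it contains no member of $Z'$. So $\mu_IW=H'_{X',I}$ for all $I\subseteq Z$. Thus $(H',X',Z)$ is a $k$-witness with $|W|$ facts, proving~\eqref{eq:over}.

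\paragraph{Shrinking.}
Let $n=Cm$ for a sufficiently large constant $C$. From now on, levels, keys and cuts refer to $\kappa_n$, and cuts and separations are coarse. For $i=0,\dots,d$ we construct a world $W_i$ and a set $Y_i\supseteq Y_0$ such that:
\begin{itemize}
\item $W_i$ lies over $W_0$, and $g(W_i)\ne0$;
\item $|W_i|\le q^im$, and $|Y_i|=O(m)$ with a constant independent of $C$;
\item the first $i$ levels of every fact of $W_i$ are contained in $Y_i$.
\end{itemize}
These hold for $i=0$. The size bounds let us choose $C$ so that each use of rank below fits in a population of size $n$. By~\eqref{eq:good} and~\eqref{eq:g}, every coarse cut over $Y_i$ has $\rho_g\le\lambda_i$, where
\[
\lambda_i=k+(|Y_i|+1)^dn^{2\varepsilon}.
\]

\emph{Step 1: separate the blocks.}
Apply Lemma~\ref{lem:split} over $Y_i$. The function $F\mapsto g(W_i^F)$ has degree at most $2^{d+1}\lambda_i$. It is nonzero when $F$ contains all instances of $W_i$ outside $Y_i$. By taking a minimal monomial, we find a set $Z_i$ of these instances with $|Z_i|\le2^{d+1}\lambda_i$ and $g(W_i^{Z_i})\neq0$.

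\emph{Step 2: keep few blocks.}
Group the facts of $W_i^{Z_i}$ by key. Let $P_1,\dots,P_t$ be the groups whose key is not contained in $Z_i$, and let $R$ contain all other facts. Each $P_j$ is a petal over $Y_i\cup Z_i$, and its remaining instances occur nowhere else. For $\nu\in\mathbb N^t$, let $W(\nu)$ consist of $R$ and $\nu_j$ fresh copies of each $P_j$. Choose the lexicographically least $\nu$ with $g(W(\nu))\ne0$. Such a vector exists, since $(1,\dots,1)$ gives a nonzero value. Saturation gives $\nu_j\le q$ for all $j$.

Let $J=\{j:\nu_j>0\}$. For $I,I'\subseteq J$, put
\[
M[I,I']=g\big(W(\nu+1_I-1_{I'})\big).
\]
To realize this matrix, prepare one extra copy of $P_j$ for each $j\in J$, and let $A$ be the set of new instances in the extra copies. The extra copies lie in $X(Y_i,A)$, and $W(\nu)$ lies outside it. The row $I$ selects extra copies, and the column $I'$ deletes copies from $W(\nu)$. So $M$ has rank at most $2^{\lambda_i}$. Its diagonal is nonzero. By the minimality of $\nu$, an entry is zero whenever $1_I$ precedes $1_{I'}$ lexicographically. Hence $M$ is triangular and invertible, and $|J|\le\lambda_i$.

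Put $W_{i+1}=W(\nu)$. Let $Y_{i+1}$ consist of $Y_i$, $Z_i$ and the keys of the at most $q\lambda_i$ petal copies in $W(\nu)$. Mapping copies to their originals shows that $W_{i+1}$ lies over $W_0$. The size bounds hold, since $|W_{i+1}|\le q|W_i|$ and the added instances occur in $W_i$ or $W_{i+1}$. Every fact of $W_{i+1}$ is $Y_i$-ground or has its key over $Y_i$ inside $Y_{i+1}$. So its first $i+1$ levels are contained in $Y_{i+1}$.

\paragraph{Counting.}
Put $B=k+n^{2\varepsilon}$ and $y_i=|Y_i|+1$. Then $y_0=O(B)$ and $y_{i+1}=O(By_i^d)$, so $y_i=O(B^{(d+1)^i})$. All facts of $W_d$ are $Y_d$-ground. By~\eqref{eq:over},
\[
m\le|W_d|=O(y_d^{\,d})=O(B^E)=O(k^E+m^{1/2}).
\]
This proves~\eqref{eq:small}. \qed

\subsection*{Lemma~\ref{lem:lift} (Lifting)}

Let $f$ be $q$-saturating, and fix a scheme as in condition 2. Let $Y$ be finite, and let $V_b$ be a block such that all instances of $b$ lie in $Y$. A \emph{content} is a world with all facts in $V_b$. A \emph{context} is a world with no fact in $V_b$. Write $B\uplus C$ for the union of a content and a context, after the instances of $C$ outside $Y$ have been renamed to fresh ones. Define
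\[
B\equiv_{Y,b}B'\iff f(B\uplus C)=f(B'\uplus C)\text{ for all contexts }C.
\]

\noindent\textbf{Claim.} \emph{The relation $\equiv_{Y,b}$ has finitely many classes. The indicator of each class is computed, over every population containing $Y$, by a node of an ordered lifted graph. This node has scope $Y$ and tests only variables in $V_b$.}

\medskip
For empty $Y$ and $b$, the only context is empty, and the claim gives the lemma. We prove it by downward induction on the length of $b$, for all $Y$ at once. The body of every quantified node that we build is a symmetric function of its bound variables. A node built for $(Y,b)$ therefore serves for every renaming of $(Y,b)$.

The block $V_b$ is a disjoint union of finitely many $Y$-ground variables and of $Y$-blocks $V_\beta$, where $\beta$ is longer than $b$. If $b$ has length $d$, there are no such $Y$-blocks, so the argument below includes the base case.

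\paragraph{Profiles.}
Fix a finite set $I$ of instances outside $Y$. Let $V_\beta\subseteq V_b$ be a $Y$-block with key $K$. Call $K'=K\setminus I$ its \emph{free key}. Its \emph{kind} consists of its stem, the set $K\cap I$ and the number $|K'|$. There are finitely many kinds. The induction hypothesis applies to $\equiv_{Y\cup I\cup K',\beta}$.

Two such blocks, each with a content, have the same \emph{type} if a permutation fixing $Y\cup I$ maps the first block and the class of its content to the second block and the class of its content. There are finitely many types. In each kind, the type of the empty content is called \emph{null}. The \emph{$I$-profile} of a content $B$ of $V_b$ records:
\begin{itemize}
\item the outcomes of the $Y$-ground variables in $V_b$;
\item the type of each of the finitely many blocks with empty free key;
\item for each non-null type with nonempty free key, the number of blocks of that type, truncated at $q$.
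\end{itemize}
There are finitely many $I$-profiles.

\emph{The $I$-profile of $B$ determines the class of $B^I$.} In $B^I\uplus C$, the content of each $Y$-block inside $V_b$ shares only instances in $Y\cup I$ with the rest of the world. We may therefore replace it by a fresh copy of a fixed representative of its type, without changing $f$. For null types we choose the empty representative. Do this for each block in turn. The blocks with nonempty free key have now become fresh copies of finitely many fixed petals over $Y\cup I$. By saturation, only their numbers truncated at $q$ matter.

\paragraph{Finitely many classes.}
If a function $\varphi$ on the subsets of a finite set $Q$ has degree at most $k$, then M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\varphi(Q)=\sum_{Z\subseteq Q,\ |Z|\le k}\ \sum_{I\subseteq Z}(-1)^{|Z\setminus I|}\varphi(I).
\end{equation}
By condition 2 and Lemma~\ref{lem:split}(b), there is a $k$ such that $Z\mapsto f(H^Z)$ has degree at most $k$ for every $H$. Apply this to $H=B\uplus C$, keeping all instances of $C$ in $Z$. No $Y$-block contains facts of both $B$ and $C$. So $Z\mapsto f(B^Z\uplus C)$ has degree at most $k$, for every $C$.

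Let $v(B)$ be the vector $(f(B\uplus C))_C$. By~\eqref{eq:mobius}, it is a linear combination of vectors $v(B^I)$ with $|I|\le k$. Up to renaming there are finitely many such $I$, and each has finitely many profiles. So all the vectors $v(B)$ lie in a space of some finite dimension $D$. A vector in this space is determined by $D$ suitably chosen coordinates $C_1,\dots,C_D$. The entries of $v(B)$ are $0$ or $1$, so there are at most $2^D$ classes.

Moreover, the indicator of a class $\mathcal C$ is a product of $D$ functions, each equal to $f(\cdot\uplus C_j)$ or to $1-f(\cdot\uplus C_j)$. Hence $\varphi(Z)=[B^Z\in\mathcal C]$ has degree at most $Dk$. For a population $N$, apply~\eqref{eq:mobius} with $Q=N\setminus Y$ and with $Dk$ in place of $k$. The outer sum is a finite sum of $\sum$ nodes, one for each positive size of $Z$, together with the term for $Z=\emptyset$. Each $\varphi(I)$ is a sum of indicators of $I$-profiles. It remains to construct a node with scope $Y\cup I$ for each such indicator.

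\paragraph{A node for a profile.}
For a type $\tau$, let $e_\tau(K')$ indicate that the block of the relevant kind with free key $K'$ has type $\tau$. It is a sum of class nodes given by the induction hypothesis, and it is symmetric in $K'$.

The indicator of a profile is a product over disjoint sets of random variables. Its factors are tests of the $Y$-ground variables, nodes $e_\tau(\emptyset)$, and one factor for each kind with $|K'|=r\geq1$. This last factor prescribes the truncated counts of the types of that kind. Since
\[
[\text{count}\ge q]=1-\sum_{j<q}[\text{count}=j],
\]
it is a linear combination of indicators of the form ``exactly $m_\tau$ blocks have type $\tau$, for each $\tau\in\Theta$'', where $\Theta$ is a set of non-null types of that kind. Put $e_*=1-\sum_{\tau\in\Theta}e_\tau$. Such an indicator equals
\[
\sum_U\ \sum_\theta\ \prod_{K'\subseteq U,\ |K'|=r}e_{\theta(K')}(K')\ \cdot\prod_{K_0\subseteq U,\ |K_0|<r}\ \prod_{K_1}e_*(K_0\cup K_1),
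\]
with the following ranges.
\begin{itemize}
\item $U$ ranges over the subsets of $N\setminus(Y\cup I)$ of size at most $r\sum_\tau m_\tau$.
\item $\theta$ ranges over the maps from the $r$-subsets of $U$ to $\Theta\cup\{*\}$ that take each value $\tau$ exactly $m_\tau$ times, and for which the subsets not mapped to $*$ cover $U$.
\item $K_1$ ranges over the $(r-|K_0|)$-subsets of $N\setminus(Y\cup I\cup U)$.
\end{itemize}
A term is $1$ exactly when $\theta$ lists all blocks with a type in $\Theta$, and lists their types correctly. So one term is $1$ if the counts are right, and none is otherwise.

The ranges of $U$ and $K_1$ are given by $\sum$ and $\prod$ nodes. For each size of $U$, all other ranges are fixed finite sets. Each block of the kind occurs in exactly one factor of a term, and that factor tests only variables of that block. The graph therefore satisfies Definition~\ref{def:lifted} and is ordered. It is finite, because the construction uses finitely many nodes for longer addresses, and addresses have length at most $d$. \qed

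\begin{thebibliography}{99}\small
\bibitem{AC} A.~Amarilli and \.I.~\.I.~Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. \emph{Logical Methods in Computer Science} 18(1), 2022.
\bibitem{AD} M.~Anderson and A.~Dawar. On symmetric circuits and fixed-point logics. \emph{Theory of Computing Systems} 60, 2017.
\bibitem{BLRS} P.~Beame, J.~Li, S.~Roy and D.~Suciu. Model counting of query expressions: limitations of propositional methods. \emph{ICDT}, 2014.
\bibitem{BL} P.~Beame and V.~Liew. New limits for knowledge compilation and applications to exact model counting. \emph{UAI}, 2015.
\bibitem{BCMS} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. \emph{IJCAI}, 2016.
\bibitem{BS} S.~Bova and S.~Szeider. Circuit treewidth, sentential decision, and query compilation. \emph{PODS}, 2017. arXiv:1701.04626.
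\bibitem{CHLW} J.~Cadney, M.~Huber, N.~Linden and A.~Winter. Inequalities for the ranks of quantum states. arXiv:1308.0539, 2013.
\bibitem{DS} N.~Dalvi and D.~Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. \emph{Journal of the ACM} 59(6), 2012.
\bibitem{sdd} A.~Darwiche. SDD: a new canonical representation of propositional knowledge bases. \emph{IJCAI}, 2011.
\bibitem{problog} L.~De Raedt, A.~Kimmig and H.~Toivonen. ProbLog: a probabilistic Prolog and its application in link discovery. \emph{IJCAI}, 2007.
\bibitem{GKM} B.~Godlin, T.~Kotek and J.~A.~Makowsky. Evaluations of graph polynomials. \emph{WG}, 2008.
\bibitem{JS11} A.~Jha and D.~Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. \emph{ICDT}, 2011.
\bibitem{JS12} A.~Jha and D.~Suciu. On the tractability of query compilation and bounded treewidth. \emph{ICDT}, 2012.
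\bibitem{KV} Ph.~Kolaitis and M.~Vardi. Infinitary logics and 0--1 laws. \emph{Information and Computation} 98, 1992.
\bibitem{Meng} Q.~Meng, J.~Pu, H.~Niu, Y.~Wang, Y.~Wang and O.~Ku\v{z}elka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796, 2026.
\bibitem{NR} A.~Nampally and C.~R.~Ramakrishnan. Inference in probabilistic logic programs using lifted explanations. arXiv:1608.05763, 2016.
\bibitem{new} \emph{New compilation lower bounds for lineages}. arXiv:2612.18629, 2026.
\bibitem{PD} K.~Pipatsrisawat and A.~Darwiche. A lower bound on the size of decomposable negation normal form. \emph{AAAI}, 2010.
\bibitem{pita} F.~Riguzzi and T.~Swift. The PITA system: tabling and answer subsumption for reasoning under uncertainty. \emph{Theory and Practice of Logic Programming} 11, 2011.
\bibitem{She} A.~Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing} 40(6), 2011.
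\bibitem{Val} L.~Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5, 1984.
\bibitem{VdB} G.~Van den Broeck, N.~Taghipour, W.~Meert, J.~Davis and L.~De Raedt. Lifted probabilistic inference by first-order knowledge compilation. \emph{IJCAI}, 2011.
\bibitem{VG} A.~Van Gelder. The alternating fixpoint of logic programs with negation. \emph{Journal of Computer and System Sciences} 47, 1993.
\end{thebibliography}

\end{document}
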